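# Maximizing a Generalized Concave Multiplicative Function of Rank $k$ with $(C/\epsilon)^{k/2}$ Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization, over a compact convex set in $\mathbb R^n$, of a nonnegative concave function plus $p$ products of two positive concave functions. Benson's branch-and-bound algorithm for this problem searches in $\mathbb R^p$ and converges in the limit. We give an algorithm that searches in $\mathbb R^k$ when the factors depend on $k$ linear forms. Every instance can be put in this form with $k\le\min\{n,p\}$. The algorithm reaches relative error $\epsilon$ after solving at most $(C/\epsilon)^{k/2}$ convex programs. The constant $C$ is large but absolute, so the bound involves neither the number of products, nor Lipschitz constants, nor the shape of the feasible set. Up to the value of $C$, the bound is optimal for deterministic algorithms that access the objective through evaluations and convex subproblems. The analysis also shows that every convex body in $\mathbb R^k$ has a norming set of at most $(1000m)^k$ points for the polynomials of degree $m$.

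**Keywords** Global optimization · Multiplicative programming · Branch-and-bound algorithms · Complexity · Polynomial meshes

## 1 Introduction

### 1.1 Problem Statement

This article concerns the problem

$$\text{(P)}\qquad v=\max_{x\in X}\ f(x),\qquad f(x)=g(x)+\sum_{i=1}^p f_i(x)g_i(x).$$

As in Benson [1], the set $X\subseteq\mathbb R^n$ is nonempty, compact and convex, the functions $g,f_i,g_i$ are concave on $\mathbb R^n$, and the factors $f_i,g_i$ are positive on $X$.

We also assume that $g\ge0$ on $X$, and we call $x\in X$ *$\epsilon$-optimal* if $f(x)\ge(1-\epsilon)v$. The sign assumption only fixes the scale of the error. For general $g$, the results apply to $g-\gamma$, where $\gamma$ is any lower bound for $g$ on $X$, and the error is then at most $\epsilon(v-\gamma)$.

### 1.2 Applications

Quadratic, bilinear and linear zero-one programs can all be written in the form (P); see [1]. Our main interest is in instances with many products whose factors depend nonlinearly on a few common quantities. One example is an expected product over $p$ scenarios, in which each scenario has its own concave responses to the same $k$ aggregate inputs. Here $k$ is fixed by the model, while $p$ grows with the sample.

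### 1.3 Problem Classification and Earlier Work

Problem (P) can have local maxima that are not global. Benson [1, Theorems 2.1 and 4.1] reduces it to a search for a multiplier vector in $\mathbb R^p$ and shows that a rectangular branch-and-bound search converges. No bound on the work is given. Ashtiani and Ferreira [2] give a relaxation method in the space of factor values, and Yang, Shen and Pei [3] give a branch-and-bound method for generalized multiplicative programs.

For affine data, the mesh methods of Vavasis [4] and Del Pia [5] for quadratic programming apply, as does the scheme of Mittal and Schulz [6] for certain low-rank functions on polytopes. For general concave factors depending on $k$ linear forms, standard mesh arguments give three bounds.

- A mesh of multiplier vectors needs on the order of $\epsilon^{-p/2}$ convex programs. The exponent grows with $p$.
- A uniform mesh in $\mathbb R^k$ needs $O(\epsilon^{-k/2})$ convex programs. The hidden constant depends on the slopes of the factors, and these are unbounded over the problem class, even near optimal solutions (Example 5.1).
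- A mesh in $\mathbb R^k$ that uses only concavity and positivity has a constant independent of the data, but needs on the order of $\epsilon^{-k}$ points.

### 1.4 Purpose, Significance and Content

Our purpose is to obtain the exponent $k/2$ together with an absolute constant. Theorem 4.1 shows that $(C/\epsilon)^{k/2}$ convex programs suffice, however many products there are. In particular, every instance of (P) with $g\ge 0$ needs at most $(C/\epsilon)^{\min\{n,p\}/2}$ convex programs. The gain over the first bound above occurs when $p>k$. To our knowledge, no data-independent bound with exponent $k/2$ was known in that case. We count convex programs and make no claim about bit complexity.

The proof has two parts. Theorem 2.1 shows that, near an optimal solution, the multiplier vector is controlled by a distance that depends only on the projected feasible set. Theorem 4.2 shows that every convex body in $\mathbb R^k$ has packing number at most $(192/\rho)^k$ at scale $\rho$ in this distance.

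Several ingredients come from earlier work. The distance is a variant of Dubiner's [7]; for quantum states it is the Bures distance in the form given by Fuchs and Caves [8]. Meshes of Dubiner type were used for polynomial optimization by Piazzon and Vianello [9]. Dai and Prymak [10] used a related distance to prove that every convex body has polynomial meshes of optimal order, with a constant depending on the dimension. Theorem 4.2 has a different proof and gives a single-exponential constant. It rests on Lemma 4.1, which is a form of the formula for the equilibrium measure of a convex body due to Bedford and Taylor [11] and to Burns, Levenberg, Ma'u and Révész [12]. Our multiplier update modifies the step of the DC algorithm [13], and the neighbor lists in Sect. 4 follow the idea of navigating nets [14].

Section 2 gives the reformulation, Sect. 3 the algorithm and Sect. 4 its analysis. Section 5 contains two sample problems, the second of which gives the lower bound. Section 6 concludes.

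## 2 Problem Reformulation

We write $\|\cdot\|$ for the Euclidean norm. Maxima, square roots and positive parts $(\cdot)_+$ of vectors are taken coordinatewise. A convex body is a compact convex set with nonempty interior.

**Definition 2.1** A problem *of rank $k$* is a problem

$$\text{(P1)}\qquad v=\max_{x\in X}\ f(x),\qquad f(x)=g(x)+\|h(Ax)\|^2,$$

with $v>0$, where $X$ and $g\ge0$ are as in Sect. 1.1 and $A$ is an affine map into $\mathbb R^k$. The components $h_1,\dots,h_p$ of $h$ are concave on an open convex set containing $Y=AX$ and nonnegative on $Y$.

The geometric mean of two positive concave functions is concave. Problem (P) therefore takes the form (P1) in each of the following ways.

(a) If $f_i=F_i\circ A$ and $g_i=G_i\circ A$ for a linear map $A$ onto $\mathbb R^k$, take $h_i=\sqrt{F_iG_i}$. The identity map always gives $k=n$.

(b) Replace $X$ by $\{(x,y):x\in X,\ 0\le y_i\le\sqrt{f_i(x)g_i(x)}\}$, and take $A(x,y)=y$ and $h(y)=y$. This always gives $k=p$.

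(c) Suppose that $f_i=F_i\circ\psi$ and $g_i=G_i\circ\psi$, where $\psi_1,\dots,\psi_k$ are concave on $\mathbb R^n$ and at least $s>0$ on $X$, and $F_i,G_i$ are positive, concave and nondecreasing on the open orthant. Replace $X$ by $\{(x,y):x\in X,\ s\le y_l\le\psi_l(x)\}$, and take $A(x,y)=y$ and $h_i=\sqrt{F_iG_i}$.

In each case the optimal value is unchanged, and a feasible point of (P1) gives a feasible point of (P) that is at least as good. From now on we work with (P1). By passing to the affine hull of $Y$, which can only lower $k$, we assume that $Y$ is a convex body. We also assume $k\ge1$, since otherwise (P1) is a convex program.

**Definition 2.2** Let $\mathcal P$ be the set of all finite tuples $P=(P_0,\dots,P_m)$ of affine functions that are nonnegative on $Y$ and sum to $1$. For $y,z\in Y$ and $\rho>0$, let

$$d(y,z)=\sup_{P\in\mathcal P}\big\|\sqrt{P(y)}-\sqrt{P(z)}\big\|,\qquad D(z,\rho)=\{y\in Y:d(y,z)\le\rho\}.$$

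**Lemma 2.1**

(i) *The function $d$ is a continuous metric on $Y$, bounded by $\sqrt2$. Each $D(z,\rho)$ is a convex body, and*

$$d\big(y,(1-t)y+tz\big)\le\sqrt t\,d(y,z),\qquad 0\le t\le1.\tag{1}$$

(ii) *Let $q\in\mathbb R^k$ and $s\ge0$. If $\ell(q)\ge-s$ for every affine $\ell$ with $\ell(Y)=[0,1]$, then $q\in(1+s)Y-sY$.*

*Proof* (i) The metric axioms and the bound are immediate. Since $(\sqrt a-\sqrt b)^2\le|a-b|$, we have $d(y,z)^2\le2t$ whenever $y-z\in t(Y-Y)$. This gives continuity. The function $(\sqrt a-\sqrt b)^2$ is jointly convex, so $d^2$ is jointly convex. This gives (1) and the convexity of the balls. By (1), each ball contains a homothetic copy of $Y$.

(ii) Each such $\ell$ has minimum $-s$ on the compact convex set $(1+s)Y-sY$. Hence no hyperplane strictly separates $q$ from this set. ∎

The balls can be replaced by sets with an explicit description. Consider the condition

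$$ty+t^{-1}z-w\in(t+t^{-1}-2+\rho^2)\,Y.\tag{2}$$

Let $T(\rho)$ consist of $1$ and the numbers $(1+2^{-i})^{\pm1}$ for integers $i\ge0$ with $2^{-i}\ge\rho/2$. Define the *cell*

$$H(z,\rho)=\{y\in Y:\text{ some }w\in\mathbb R^k\text{ satisfies (2) for all }t\in T(\rho)\}.$$

This set is compact and convex. It is described by linear equations and $O(\log(2+1/\rho))$ copies of the constraints of $X$.

**Lemma 2.2** *If $d(y,z)\le\rho$, then some $w$ satisfies* (2) *for all $t>0$. Moreover,*

$$D(z,\rho)\subseteq H(z,\rho)\subseteq D(z,3\rho).\tag{3}$$

*Proof* Let $W_t$ be the compact convex set of vectors $w$ satisfying (2). Suppose that the sets $W_t$ have no common point. Then finitely many of them have none. Separating their product from the diagonal gives linear forms $\xi_t$, not all zero, with $\sum_t\xi_t=0$ and $\sum_t\max_{W_t}\xi_t<0$.

The functions $P_t=\xi_t-\min_Y\xi_t$ are nonnegative on $Y$. Their sum is a positive constant, which we scale to $1$. Since

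$$\max_{W_t}\xi_t=tP_t(y)+t^{-1}P_t(z)+(2-\rho^2)\min_Y\xi_t,$$

summation gives $2\sum_t\sqrt{P_t(y)P_t(z)}<2-\rho^2$. Thus $d(y,z)>\rho$. This proves the first assertion and the first inclusion.

Now let $y\in H(z,\rho)$ and $P\in\mathcal P$, and put $a_i=P_i(y)$ and $b_i=P_i(z)$. By (2), for $t\in T(\rho)$,

$$ta_i+t^{-1}b_i\ge\langle\nabla P_i,w\rangle+(2-\rho^2)P_i(0).$$

The right-hand sides sum to $2-\rho^2$. Hence, for any choice of $t_i\in T(\rho)$,

$$\sum_i\big[(1-t_i)a_i+(1-t_i^{-1})b_i\big]\le\rho^2.$$

Let $\theta_i=|a_i-b_i|/(a_i+b_i)$, with $0/0=0$. If $\theta_i<\rho$, choose $t_i=1$. If $\theta_i\ge\rho$ and $b_i>a_i$, choose $t_i=1+s$, where $s\in[\theta_i/2,\theta_i]$ is a power of $2$. The $i$th term is then

$$\frac{s}{1+s}(b_i-a_i-sa_i)\ge\frac{\theta_i}{3}\cdot\frac{b_i-a_i}{2}=\frac{\theta_i^2(a_i+b_i)}{6}.$$

The case $a_i>b_i$ is symmetric. It follows that

$$\sum_i(\sqrt{a_i}-\sqrt{b_i})^2\le\sum_i\theta_i^2(a_i+b_i)\le6\rho^2+2\rho^2<9\rho^2.\qquad∎$$

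For a multiplier vector $u\in\mathbb R^p$ with $u\ge0$, the function

$$\Phi(u,x)=g(x)+2\langle u,h(Ax)\rangle-\|u\|^2=f(x)-\|h(Ax)-u\|^2\tag{4}$$

is concave in $x$ and lies below $f$. It plays the role of the objective of the subproblem $(S_u)$ in [1]. The next theorem shows how to construct a nearly optimal multiplier from two points of $Y$.

**Theorem 2.1** *Let $x^*$ be a global optimal solution of* (P1), *and put $y^*=Ax^*$ and $u^*=h(y^*)$.*

(i) *For every $y\in Y$, $\ \|(h(y)-u^*)_+\|^2\le70\,d(y,y^*)^2\,v$.*

(ii) *Let $x\in X$, $0<\tau\le1$ and $z\in(1-\tau)y^*+\tau Y$. Suppose that $Ax$ and $z$ lie in $D(y^*,\rho)$. Then $u=\max\{h(Ax),h(z)\}$ satisfies*

$$\|u-u^*\|^2\le(148+328\tau)\rho^2v+4\tau\,(v-f(x)).$$

*Proof* Put $E(x)=v-\Phi(u^*,x)$. This function is convex, vanishes at $x^*$, and is at most $v+\|u^*\|^2\le2v$ on $X$. By (4),

$$E(x)=v-f(x)+\|h(Ax)-u^*\|^2\ge\|h(Ax)-u^*\|^2.\tag{5}$$

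In particular, $x^*$ maximizes $\Phi(u^*,\cdot)$ on $X$. The optimality condition and the sum and chain rules for supergradients give affine functions $\ell_i\ge h_i$ with $\ell_i(y^*)=u_i^*$ and

$$g(x)+2\sum_iu_i^*\ell_i(Ax)\le g(x^*)+2\|u^*\|^2,\qquad x\in X.\tag{6}$$

The right-hand side is at most $2v$, and $g\ge0$. The functions $u_i^*\ell_i/v$ are therefore nonnegative on $Y$ with sum at most $1$. Completing them to a member of $\mathcal P$, we obtain

$$\sum_iu_i^*\Big(\sqrt{\ell_i(y)}-\sqrt{u_i^*}\Big)^2\le d(y,y^*)^2\,v,\qquad y\in Y.\tag{7}$$

(i) Let $r=d(y,y^*)\le\sqrt2$ and $m=\min\{h(y),6u^*\}$. Then

$$(h(y)-u^*)_+=(m-u^*)_++(h(y)-6u^*)_+.$$

If $m_i>u_i^*$, then $m_i-u_i^*\le(1+\sqrt6)\sqrt{u_i^*}\,\big(\sqrt{\ell_i(y)}-\sqrt{u_i^*}\big)$. By (7), the first vector on the right has norm at most $(1+\sqrt6)r\sqrt v$.

To bound the second vector, let $\ell$ be affine with $\ell(Y)=[0,1]$. Since $(\ell,1-\ell)\in\mathcal P$, we have $\sqrt{\ell(y)}\le\sqrt{\ell(y^*)}+r$, and so $\ell(2y^*-y)\ge-2r^2$. Lemma 2.1(ii) gives $a,b\in Y$ such that

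$$\tilde y:=\frac{y^*+r^2a}{1+r^2}=\frac{y+(1+2r^2)b}{2+2r^2}.$$

Choose $x_a\in X$ with $Ax_a=a$. Applying (5) at $(x^*+r^2x_a)/(1+r^2)$ and using the convexity of $E$, we get

$$\|h(\tilde y)-u^*\|^2\le\frac{2r^2v}{1+r^2}.$$

The second expression for $\tilde y$ gives $h(y)\le(2+2r^2)h(\tilde y)$, because $h$ is concave and nonnegative. As $2+2r^2\le6$, it follows that

$$h(y)-6u^*\le(2+2r^2)\big(h(\tilde y)-u^*\big).$$

Thus $\|(h(y)-6u^*)_+\|^2\le8(1+r^2)r^2v\le24r^2v$. Part (i) follows, since $(1+3\sqrt6)^2<70$.

(ii) Put $y=Ax$ and

$$\alpha_i=(u_i^*-\ell_i(y))_+,\qquad \beta_i=\big(\min\{u_i^*,\ell_i(y)\}-h_i(y)\big)_+,\qquad s=\langle u^*,\beta\rangle.$$

Then $(u^*-h(y))_+=\alpha+\beta$. Since $\alpha_i\le2\sqrt{u_i^*}\,\big|\sqrt{u_i^*}-\sqrt{\ell_i(y)}\big|$, inequality (7) gives $\|\alpha\|^2\le4\rho^2v$. Since $\beta\le u^*$, we have $\|\beta\|^2\le s$. Together with part (i), these bounds yield

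$$\|h(y)-u^*\|^2\le70\rho^2v+3\|\alpha\|^2+\tfrac32\|\beta\|^2\le82\rho^2v+\tfrac32s.$$

On the other hand, (6) gives $E(x)\ge2\sum_iu_i^*(\ell_i(y)-h_i(y))\ge2s$. Substituting both estimates in the identity in (5), we find

$$s\le2(v-f(x))+164\rho^2v.\tag{8}$$

Concavity and nonnegativity give $h(z)\ge(1-\tau)u^*$. Hence

$$(u_i^*-u_i)_+\le\min\{\alpha_i+\beta_i,\ \tau u_i^*\}\le\alpha_i+\sqrt{\tau u_i^*\beta_i},$$

and so $\|(u^*-u)_+\|^2\le8\rho^2v+2\tau s$. Part (i), applied at $y$ and at $z$, gives $\|(u-u^*)_+\|^2\le140\rho^2v$. Adding these two bounds and using (8) completes the proof. ∎

## 3 Algorithm

The algorithm keeps a finite list of feasible points, each of which represents a cell. An iteration branches in every cell, solves one convex program for each branch, and merges nearby results. We fix

$$\tau=2^{-12},\qquad\rho_j=2^{1-j},\qquad\sigma_j=\rho_j/16,\qquad\epsilon_j=2^{10}\rho_j^2=4^{6-j}.$$

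Branching must supply the point $z$ of Theorem 2.1(ii) without knowledge of $y^*$. The next lemma does this.

**Lemma 3.1** *Let $H\subseteq\mathbb R^k$ be a convex body. By maximizing at most $2k+(k+1)(12/\tau)^k$ linear forms over $H$, one can find a set $S\subseteq H$ of at most $(8/\tau)^k$ points that meets $(1-\tau)y+\tau H$ for every $y\in H$.*

*Proof* For a convex body $O$ and a linear form $\xi$, write $w_O(\xi)=\max_O\xi-\min_O\xi$. This is a norm on linear forms.

For $l=1,\dots,k$, choose a form $\xi_l\ne0$ that vanishes on $e_1,\dots,e_{l-1}$. Let $e_l$ be the difference of a maximizer and a minimizer of $\xi_l$ on $H$, and scale $\xi_l$ so that $\xi_l(e_l)=1$. The $2k$ supporting halfspaces bound a parallelotope $O\supseteq H$. If $\sum_l c_le_l\in O-O$, then $|c_l|\le1+\sum_{m>l}|c_m|$ for each $l$, so $\sum_l|c_l|\le2^k$. Hence $w_O\le2^kw_H$.

Put $\eta=\tau/4$. In one *round*, choose an $\eta$-net of the unit sphere of $w_O$ with at most $(3/\eta)^k$ elements, and maximize each of its forms over $H$. Let $K\subseteq H$ be the convex hull of the maximizers, and let $O'$ be the intersection of $O$ with the supporting halfspaces found. Approximating a normalized form by an element of the net shows that

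$$\max_H\xi\le\max_{O'}\xi\le\max_K\xi+\eta\,w_O(\xi)\qquad\text{for all }\xi.$$

Thus $w_{O'}\le w_H+2\eta w_O$. Replace $O$ by $O'$ and repeat. After $k$ rounds we have $w_O\le2w_H$, and one further round gives

$$\max_K\xi\ge\max_H\xi-\tfrac\tau2\,w_H(\xi)\qquad\text{for all }\xi.$$

It follows that $K$ is a convex body. By separation, $K$ also meets $(1-\frac\tau2)y+\frac\tau2H$ for every $y\in H$.

Move the origin to the centroid of $K$ and put $K_0=K\cap(-K)$. The Milman–Pajor inequality [15] states that $\operatorname{vol}K_0\ge2^{-k}\operatorname{vol}K$. Let $S$ be a maximal subset of $(1-\frac\tau2)K$ in which no two points differ by an element of $\frac\tau2K_0$. The sets $z+\frac\tau4K_0$, $z\in S$, are disjoint subsets of $K$, so $|S|\le(8/\tau)^k$.

Given $y\in H$, choose $y'\in K\cap\big((1-\frac\tau2)y+\frac\tau2H\big)$. By maximality, some $z\in S$ lies in $(1-\frac\tau2)y'+\frac\tau2K$. This $z$ is a convex combination of points of $H$ in which $y$ has weight $(1-\frac\tau2)^2\ge1-\tau$. ∎

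### 3.1 Branch-and-Bound Algorithm

**Initialization.** Choose $\epsilon\in(0,1)$ and $x^0\in X$. Set $Q^0=\{x^0\}$ and $\mathrm{LB}_0=f(x^0)$, and go to iteration $0$.

**Iteration $j$.**

(i) *Termination.* If $\epsilon_j\le\epsilon$, stop and return the best point found.

(ii) *Branching.* For each $x\in Q^j$, apply Lemma 3.1 to $H(Ax,\rho_j)$ to obtain a set $S(x)$.

(iii) *Subproblems.* For each $x\in Q^j$ and $z\in S(x)$, put $u=\max\{h(Ax),h(z)\}$ and solve the convex program

$$\max\{\Phi(u,x'):x'\in X,\ Ax'\in H(z,\sigma_j)\}.\tag{9}$$

Call the solution found a *child* of $x$.

(iv) *Merging.* Scan all children in order of nonincreasing $f$. Keep a child $x'$ unless $Ax'\in H(Ax'',\sigma_j)$ for some child $x''$ already kept.

(v) *Bounding.* Let $\mathrm{LB}_{j+1}$ be the largest value of $f$ found so far. Let $Q^{j+1}$ consist of the kept children $x'$ with $f(x')\ge(1-\epsilon_{j+1})\mathrm{LB}_{j+1}$. Go to iteration $j+1$.

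The feasible set of (9) is nonempty and compact, so a solution exists. For $j\ge7$, the upper bound reported by the algorithm is $\mathrm{UB}_j=\mathrm{LB}_j/(1-\epsilon_j)$.

## 4 Convergence and Computational Considerations

We count every convex program that involves the problem data: the linear maximizations in step (ii), the programs (9), and all membership tests for cells. We do not count sorting, or the computations with explicit polytopes in Lemma 3.1, whose sizes depend only on $k$.

**Theorem 4.1** *There is an absolute constant $C$ such that the following statements hold for every problem* (P1) *of rank $k\ge1$ and every $\epsilon\in(0,1)$.*

(i) *For each global optimal solution $x^*$ and each list $Q^j$ generated, some $x\in Q^j$ satisfies*

$$d(Ax,Ax^*)\le\rho_j\qquad\text{and}\qquad f(x)\ge(1-\epsilon_j)v.$$

(ii) *The algorithm returns an $\epsilon$-optimal solution, and it can be carried out with at most $(C/\epsilon)^{k/2}$ convex programs.*

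Part (ii) depends on a packing bound for $d$.

**Theorem 4.2** *Let $Y\subseteq\mathbb R^k$ be a convex body and let $0<\rho\le2$. A subset of $Y$ whose pairwise $d$-distances exceed $\rho$ has at most $(192/\rho)^k$ points.*

For $y\in\operatorname{int}Y$ and $e\in\mathbb R^k$, define

$$\|e\|_y=\sup_{P\in\mathcal P}\Big(\sum_i\frac{\langle\nabla P_i,e\rangle^2}{P_i(y)}\Big)^{1/2},\tag{10}$$

omitting any $P_i$ that vanishes identically. If $y\pm e\in Y$, then $|\langle\nabla P_i,e\rangle|\le P_i(y)$, so $\|e\|_y\le1$. Thus (10) is finite, and it is a norm. Let $B_y$ be its unit ball and $B_y^\circ$ the polar of $B_y$.

We use three standard facts from pluripotential theory; see Klimek [16, Chaps. 3 and 5].

- **(F1)** A continuous plurisubharmonic function $V$ on $\mathbb C^k$ has a positive Monge–Ampère measure $\mathrm{MA}(V)$. For smooth $V$, its density is $4^kk!\det(\partial^2V/\partial\zeta_l\partial\bar\zeta_m)$. Locally uniform convergence of such functions implies weak convergence of their measures.
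- **(F2)** If in addition $V(\zeta)\le\log(1+\|\zeta\|)+O(1)$, then $\mathrm{MA}(V)$ has total mass at most $(2\pi)^k$.
- **(F3)** The function $\operatorname{arccosh}\sum_i|w_i|$ is plurisubharmonic on the complex hyperplane $\sum_iw_i=1$. It is the extremal function of the real simplex.

**Lemma 4.1** $\displaystyle k!\int_{\operatorname{int}Y}\operatorname{vol}(B_y^\circ)\,dy\le(2\pi)^k.$

*Proof* Fix a finite family $\mathcal F\subseteq\mathcal P$, and let $N_y$ be the seminorm obtained by restricting (10) to $\mathcal F$. Extend affine functions to $\mathbb C^k$ and put

$$V(\zeta)=\max_{P\in\mathcal F}\ \operatorname{arccosh}\sum_i|P_i(\zeta)|.$$

By (F3) and (F2), $\mathrm{MA}(V)$ has mass at most $(2\pi)^k$. Let $\nu$ be its image under the map $\zeta\mapsto\operatorname{Re}\zeta$.

Fix $y\in\operatorname{int}Y$. In a complex neighborhood of $y$,

$$\sum_i|P_i|-1=\sum_i\frac{(\operatorname{Im}P_i)^2}{|P_i|+\operatorname{Re}P_i}.$$

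Since $\operatorname{arccosh}(1+s)\sim\sqrt{2s}$ as $s\downarrow0$, the functions $V_t(\zeta)=V(y+t\zeta)/t$ converge locally uniformly to $N_y(\operatorname{Im}\zeta)$ as $t\downarrow0$.

For a smooth convex function $\varphi$, the measure $\mathrm{MA}(\varphi(\operatorname{Im}\zeta))$ has density $k!\det\nabla^2\varphi(\operatorname{Im}\zeta)$. The real Monge–Ampère measure is also weakly continuous, and that of $N_y$ is the point mass $\operatorname{vol}(\partial N_y(0))$ at the origin. By smoothing, $\mathrm{MA}(N_y(\operatorname{Im}\zeta))$ is therefore $k!\operatorname{vol}(\partial N_y(0))$ times Lebesgue measure on $\mathbb R^k$.

Let $U=(-\frac12,\frac12)^k$. By scaling and (F1),

$$\liminf_{t\downarrow0}t^{-k}\nu(y+tU)\ge\liminf_{t\downarrow0}\mathrm{MA}(V_t)(U+iU)\ge k!\operatorname{vol}(\partial N_y(0)).$$

Fubini's theorem gives $\int_{\mathbb R^k} t^{-k}\nu(y+tU)\,dy=\nu(\mathbb R^k)$. Fatou's lemma then yields

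$$k!\int_{\operatorname{int}Y}\operatorname{vol}(\partial N_y(0))\,dy\le(2\pi)^k.$$

Finally, let $\mathcal F$ increase to a countable set that is dense among the tuples of each length. The convex sets $\partial N_y(0)$ increase, and their union is dense in $B_y^\circ$. Monotone convergence completes the proof. ∎

*Proof of Theorem 4.2* Let $r=\rho/2\le1$, $z\in Y$ and $D=D(z,r)$. We first show that

$$rB_y\subseteq12(D-D)\qquad\text{for all }y\in D\cap\operatorname{int}Y.\tag{11}$$

Let $e\in B_y$ and $s=r^2/4$. For every affine $\ell$ with $\ell(Y)=[0,1]$,

$$\ell(y+re)\ge\ell(y)-r\sqrt{\ell(y)}\ge-s.$$

By Lemma 2.1(ii), $y+re=(1+s)b-sa$ for some $a,b\in Y$. Put $c=(y+sa)/(1+s)$, so that $re=(1+s)(b-c)$. By (1), $d(y,c)\le r$. For $P\in\mathcal P$ we have $P_i(c)\ge P_i(y)/(1+s)$, and hence

$$\big\|\sqrt{P(b)}-\sqrt{P(c)}\big\|^2\le\sum_i\frac{(P_i(b)-P_i(c))^2}{P_i(c)}\le\frac{r^2\|e\|_y^2}{1+s}\le r^2.$$

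Thus $b,c\in D(z,3r)$. By (1), this ball lies in $z+9(D-z)$. Since $9(1+s)\le12$, inclusion (11) follows.

The Rogers–Shephard inequality [17] gives $\operatorname{vol}(D-D)\le4^k\operatorname{vol}D$. Kuperberg's form [18] of the Bourgain–Milman inequality gives $\operatorname{vol}(B)\operatorname{vol}(B^\circ)\ge\pi^k/k!$ for every origin-symmetric convex body $B$. With (11), these imply

$$k!\operatorname{vol}(B_y^\circ)\ge\frac{(\pi r/48)^k}{\operatorname{vol}D},\qquad y\in D\cap\operatorname{int}Y.$$

Each ball of radius $r$ therefore contributes at least $(\pi r/48)^k$ to the left-hand side of Lemma 4.1. The balls of radius $r$ about the given points are disjoint, so there are at most $(96/r)^k$ of them. ∎

*Proof of Theorem 4.1* (i) Put $y^*=Ax^*$ and $u^*=h(y^*)$. The claim holds for $j=0$, since $\rho_0>\sqrt2$ and $\epsilon_0>1$. Suppose that it holds for $x\in Q^j$.

By (3), the cell $H=H(Ax,\rho_j)$ contains $y^*$ and lies in $D(y^*,4\rho_j)$. Some $z\in S(x)$ lies in $(1-\tau)y^*+\tau H$. By (1),

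$$d(z,y^*)\le4\sqrt\tau\,\rho_j=\sigma_j.$$

Hence $x^*$ is feasible for the corresponding program (9). Its solution $x'$ satisfies $f(x')\ge\Phi(u,x')\ge\Phi(u,x^*)$. By (4) and Theorem 2.1(ii),

$$v-f(x')\le\|u-u^*\|^2\le149\rho_j^2v+4\tau\epsilon_jv=150\rho_j^2v<256\rho_j^2v=\epsilon_{j+1}v.\tag{12}$$

Also, $d(Ax',y^*)\le4\sigma_j$ by (3).

Step (iv) keeps a child $x''$, possibly $x'$ itself, with $f(x'')\ge f(x')$ and $d(Ax'',Ax')\le3\sigma_j$. Then $d(Ax'',y^*)\le7\sigma_j\le\rho_{j+1}$. This child survives step (v), by (12) and because $f\ge0$ and $0\le\mathrm{LB}_{j+1}\le v$. This completes the induction.

(ii) By part (i), the returned point is $\epsilon$-optimal. For $j\ge1$, step (iv) and (3) show that the images under $A$ of the points of $Q^j$ are more than $\sigma_{j-1}=\rho_j/8$ apart. Theorem 4.2 gives

$$|Q^j|\le(1536/\rho_j)^k,\tag{13}$$

which also holds for $j=0$. By Lemma 3.1, steps (ii) and (iii) use at most $c_1^k$ programs per point of $Q^j$, where $c_1$ is absolute.

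It remains to carry out step (iv) without testing all pairs. In the rest of the proof, distances between feasible points refer to their images under $A$. For each $x\in Q^j$, maintain a neighbor list that contains all members of $Q^j$ within $16\rho_j$ of $x$, including $x$ itself, and none farther than $48\rho_j$.

Such a list has at most $1536^{2k}$ members. To see this, let $D=D(Ax,48\rho_j)$ and $t=1536^{-2}$. For the image $y$ of each neighbor, (1) gives

$$y+t(D-y)\subseteq D\cap D(y,\rho_j/16).$$

These sets are disjoint, and each has volume $t^k\operatorname{vol}D$.

A child lies within $3\rho_j+3\sigma_j\le4\rho_j$ of its parent. Two children within $8\rho_j=16\rho_{j+1}$ of each other therefore have neighboring parents. So only children of neighboring parents need to be compared in step (iv). By (3), testing the same pairs with cells of radius $16\rho_{j+1}$ produces valid neighbor lists for $Q^{j+1}$.

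Iteration $j$ thus uses at most $c_2^k|Q^j|$ programs, where $c_2$ is absolute. It passes step (i) only if $\rho_j^2>2^{-10}\epsilon$. Summing the geometric series given by (13) proves the bound. ∎

**Corollary 4.1** *Suppose that the termination test is omitted. Then $\mathrm{LB}_j\le v\le\mathrm{UB}_j$ for $j\ge7$, and both bounds tend to $v$. Every accumulation point of a sequence $x^j\in Q^j$ is globally optimal. The sets $AQ^j$ converge in the Hausdorff sense to the image under $A$ of the whole optimal set.*

*Proof* The bounds follow from Theorem 4.1(i). By step (v), every $x\in Q^j$ with $j\ge7$ has $f(x)\ge(1-\epsilon_j)^2v$. The other assertions follow from this inequality, Theorem 4.1(i) and compactness. ∎

Three further points deserve mention. First, the programs (9) need not be solved exactly. By the slack in (12), a feasible solution with error at most $100\rho_j^2v$ is enough.

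Second, this tolerance gives a bound in terms of function evaluations. An *evaluation* returns the values and one supergradient of each of $g,f_i,g_i$ at a point.

**Corollary 4.2** *Suppose that $X$ is known and $g\ge0$ on $X$. An $\epsilon$-optimal solution of* (P) *can be found with at most $(C'/\epsilon)^{n/2}\log(2/\epsilon)$ evaluations, where $C'$ is absolute.*

*Proof* Use representation (a) with the identity map, and work in the affine hull of $X$. The cells are then known without evaluations. We have $0\le g\le v$, $\|h\|^2\le v$ and $\|u\|^2\le2v$, so the objective of (9) varies by at most $4v$.

After $N$ evaluations, the center-of-gravity method has error at most $(1-1/e)^{N/n}$ times the variation of the objective [19, Sect. 2.1]. Hence $O(n\log(2/\epsilon))$ evaluations per program meet the tolerance above. The factor $n$ is absorbed into $C'$. ∎

Third, the packing bound also applies to polynomials. It gives the following explicit form of the theorem of Dai and Prymak [10].

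**Corollary 4.3** *For each convex body $Y\subseteq\mathbb R^k$ and each integer $m\ge1$, there is a set $M\subseteq Y$ with $|M|\le(1000m)^k$ such that $\max_Y|q|\le2\max_M|q|$ for every real polynomial $q$ of degree at most $m$.*

*Proof* Put $\alpha=1/(5m)$ and $\rho=2\sin(\alpha/2)$, so that $2-\rho^2=2\cos\alpha$. Let $M$ be a maximal set with pairwise $d$-distances greater than $\rho$. Theorem 4.2 gives the bound on $|M|$.

Suppose that $\max_Y|q|=q(y)=1$. Choose $z\in M$ with $d(y,z)\le\rho$, and take $w$ from Lemma 2.2. With $a=\sin\theta$ and $b=\sin(\theta-\alpha)$, we have $a^2+b^2-2ab\cos\alpha=\sin^2\alpha$. Condition (2) with $t=a/b$ shows that the $\pi$-periodic curve

$$\gamma(\theta)=(a^2y+b^2z-ab\,w)/\sin^2\alpha$$

lies in $Y$ for $\alpha<\theta<\pi$. Also, $\gamma(\alpha)=y$ and $\gamma(0)=\gamma(\pi)=z$.

The function $q\circ\gamma$ is a trigonometric polynomial of degree at most $2m$. Let $R$ be its maximum modulus. By Bernstein's inequality, its derivative is bounded by $2mR$. Every $\theta$ is within $\alpha/2$ of a point where the modulus is at most $1$, so $R\le1+m\alpha R$ and $R\le5/4$. Therefore $|q(y)-q(z)|\le2m\alpha R\le1/2$. ∎

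## 5 Sample Problems

The first example shows why the Euclidean distance cannot be used in Theorem 2.1.

**Example 5.1** Let $X=Y=[0,1]$, $g(x)=1-x$ and $h(x)=\min\{x/\sqrt s,\sqrt s\}$, where $0<s<1$. The optimal value is $1$, and it is attained at $0$ and at $s$. Between these points, $h'=s^{-1/2}$ and $f''=2/s$, both of which are unbounded as $s\downarrow0$. On the other hand, $h(s)-h(0)=\sqrt s$ and $d(0,s)\le\sqrt{2s}$. Thus Theorem 2.1(i) is sharp up to its constant.

The second example is a hidden-bump construction of the standard kind [20]. It shows that Theorem 4.1(ii) has the right order.

**Example 5.2** Let $n=p=k$ and $f_i(x)=g_i(x)=x_i$. Let

$$X=\{x:\|x\|\le1,\ x_i\ge\eta\text{ for all }i\},$$

where $\eta>0$ is so small that $X$ has at least $2^{-k-1}$ times the volume of the unit ball. Splitting a product into equal parts gives the same example for any $p>k$.

Suppose that an algorithm knows these data and learns about $g$ through *calls* of two kinds. A call of the first kind evaluates $g$ and a supergradient at a point. A call of the second kind returns a maximizer and the maximum of $\lambda g+\varphi$ over $W$. Here the algorithm chooses $\lambda\ge0$, the nonempty compact convex set $W\subseteq X$ and the continuous concave function $\varphi$.

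**Proposition 5.1** *Let $0<\epsilon<1/2$. A deterministic algorithm that returns an $\epsilon$-optimal solution of Example 5.2 for every concave $g$ that is nonnegative on $X$ makes at least $\frac12(128\epsilon)^{-k/2}-1$ calls in the worst case.*

*Proof* Put $\delta=\sqrt{8\epsilon}$. By comparison of volumes, a maximal $2\delta$-separated subset $Z$ of $X$ has at least $\frac12(4\delta)^{-k}$ points. The open Euclidean balls of radius $\delta$ about these points are disjoint. For $z\in Z$, define

$$g^0(x)=1-\|x\|^2,\qquad g^z(x)=g^0(x)+\frac{\delta^2}{4}\Big(1-\frac{\|x-z\|^2}{\delta^2}\Big)_+^2.$$

The added term is continuously differentiable and piecewise smooth, with Hessian at most $2I$. Hence $g^z$ is concave.

Run the algorithm on $g^0$. If it makes fewer than $|Z|-1$ calls, then the ball about some $z\in Z$ contains no evaluation point, no returned maximizer, and not the output. Outside this ball, $g^z$ and $g^0$ have equal values and gradients. Optimality in a concave maximization is decided by directional derivatives, so every answer is also valid for $g^z$.

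With these answers, the algorithm returns the same point for $g^z$. That point has objective value $1$, whereas $v=1+2\epsilon$ and $(1-\epsilon)(1+2\epsilon)>1$. ∎

## 6 Concluding Remarks

For a generalized concave multiplicative program of rank $k$ with $g\ge0$, relative error $\epsilon$ can be reached with $(C/\epsilon)^{k/2}$ convex programs. The number of products affects the cost of each program but not this count. In the model of Example 5.2, only the value of $C$ can be improved.

The constants in our proof are far too large for the algorithm to be used as stated, and we report no computational results. It would be useful to find smaller branching sets for boxes and simplices. We also leave open whether the logarithmic factor in Corollary 4.2 is needed.
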